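# Polarization Measurements with Unknown Detector Efficiency and Unknown Smearing

Claude

*Autonomous unpublished manuscript*

## Abstract

Spin reversal cancels the detector efficiency from a polarization measurement if directions are reconstructed exactly. We study how far this cancellation survives unknown smearing. The efficiency is an unknown function of the true direction, and the smearing is an isotropic deflection with one unknown law for all directions. The two spin states have equal luminosities, and there is no background.

An exact formula gives the polarization from six measured moments, provided that two moments $\mu,\chi$ of the efficiency are nonzero and the smearing is moderate. For $N$ events its error is of order $(1/|\mu|+1/\chi)/\sqrt N$, which cannot be improved in the worst case.

For a class of forward-peaked efficiencies of smoothness $\beta\ge1/2$ that allows $\chi=0$, and smearing no stronger than Gaussian, the polarization is still determined. The least worst-case error then has the exact order $(\ln N)^{-\beta-1/2}$.

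For a uniform conical acceptance oblique to the spin, with a generic opening angle and a nonzero partial polarization, there is a sharp threshold. The asymptotic variance of the ideal measurement is recovered in the limit of small smearing if the cone is smaller than a hemisphere. No regular estimate recovers it if the cone is larger.

## 1 Introduction

Polarizations and spin asymmetries are read off angular distributions, which the apparatus distorts in two ways. Events are lost with a probability that depends on the direction, and the directions of the remaining events are mismeasured. A method that needs no description of these distortions is free from the systematic errors of a detector simulation.

Take the decay $\Lambda\to p\pi^-$ as an example. Let $\vec u$ be the proton direction in the hyperon rest frame, $\vec e$ the known polarization axis, and $z=\vec e\cdot\vec u$. Let $s=\pm1$ be the sign of the polarization, which the experimenter reverses. The decay distribution is proportional to $1+sAz$, where $A=\alpha S\in[-1,1]$ is the product of the decay constant and the polarization.

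Manayenkov [1] showed that the counting asymmetry in a small non-empty bin has the expected value $Az$, whatever the efficiency $E(\vec u)$. Pooling very small bins with his optimal weights gives, for $N\gg1$ events, the variance $1/(NI_0)$, where

$$I_0=\int\frac{z^2E}{1-A^2z^2}.\tag{1}$$

Here and below, integrals without limits are taken over the sphere with the measure $d\Omega/4\pi$, and $E\ge0$ is normalized by $\int E=1$. Smearing is explicitly set aside in [1]. Our question is how far the method can be pushed when the smearing is also unknown.

We suppose that an accepted direction $\vec u$ is recorded as a direction $\vec v$, deflected from $\vec u$ by a random angle $\gamma$ with uniform azimuth. The law of $\gamma$ is unknown and does not depend on $\vec u$ or $s$. As in [1], the two spin states have equal luminosities and the same efficiency. Background is neglected.

Write $(f,g)=\int fg$ and $\|f\|^2=(f,f)$. Let $f_\ell=\Pi_\ell f$ be the component of a function $f$ in spherical harmonics of degree $\ell$. Smearing is a symmetric operator $K$ that multiplies $f_\ell$ by $k_\ell=\langle P_\ell(\cos\gamma)\rangle$, where $P_\ell$ is the Legendre polynomial and $\langle\cdot\rangle$ denotes the expected value. We call $(A,E,K)$ a *model*. Given their total number $N\ge2$, the events $(s,\vec v)$ are independent with density

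$$\tfrac12\,[G(\vec v)+sD(\vec v)],\qquad G=KE,\qquad D=A\,K(zE).\tag{2}$$

For a uniform efficiency, $G=1$ and $D=Ak_1z$, so only the product $Ak_1$ can be measured. We shall see that a non-uniform efficiency can separate the two factors. The relevant moments are

$$\mu=\int zE,\qquad \vec\chi=\int z\,\vec u_\perp E,\qquad\chi=|\vec\chi|,\tag{3}$$

where $\vec u_\perp$ is the part of $\vec u$ perpendicular to $\vec e$.

The weighting methods of Besset et al. [2], Pretz [3], and Pretz and Müller [4] remove the acceptance, but they treat the measured angle as the true one. Smearing is usually corrected by unfolding, which needs the detector response [5, 6]. The statistical theory of errors on a sphere also takes the error law as known [7, 8].

The idea that an unknown error law can be separated from the signal goes back to Reiersøl [9]. General forms are due to Schennach and Hu [10] and to Gassiat, Le Corff and Lehéricy [11]. These are the closest results known to us. They concern additive errors in Euclidean space and do not cover (2).

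To compare all possible methods, we use the least worst-case error over a class $\mathcal C$ of models,

$$R_N(\mathcal C)=\inf_{\hat A}\ \sup_{\mathcal C}\ \langle|\hat A-A|\rangle ,\tag{4}$$

where $\hat A$ is any function of the data. The sign $\asymp$ means equality up to positive constant factors. Three results will be proved.

**First result.** Let $\mathcal C_1$ consist of all models with $|\mu|\ge\mu_0$, $\chi\ge\chi_0$ and $k_1,k_2\ge1/2$. If $\mu_0,\chi_0\ge0$ are below an absolute constant, then

$$R_N(\mathcal C_1)\asymp\min\Bigl\{1,\ \frac1{\sqrt N}\Bigl(\frac1{\mu_0}+\frac1{\chi_0}\Bigr)\Bigr\},\tag{5}$$

with absolute constants. The upper bound comes from an explicit formula.

**Second result.** A detector that is symmetric about the polarization axis has $\chi=0$. Fix $\beta\ge1/2$, $B\ge2$ and $0<\sigma\le0.4$, and impose

$$\|E\|\le B,\qquad \sum_{\ell\ge L}\|E_\ell\|^2\le B^2L^{-2\beta}\ \ (L\ge1),\qquad k_\ell\ge e^{-\sigma^2\ell^2}\ \ (\ell\ge1).\tag{6}$$

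Let $\mathcal C_2$ consist of the models that obey (6), have $\chi\ge\chi_0$, and satisfy $|E-1-z/2|\le1/10$ everywhere. If $\chi_0\ge0$ is below a constant depending on $\beta$, then

$$R_N(\mathcal C_2)\asymp\min\Bigl\{\frac1{\chi_0\sqrt N},\ (\ln N)^{-\beta-1/2}\Bigr\},\tag{7}$$

with constants depending only on $\beta,B,\sigma$.

**Third result.** Let $0<|A|<1$. Suppose that $E$, unknown to the experimenter, is uniform on a cone of half-angle $\theta_0$ whose axis is neither parallel nor perpendicular to $\vec e$. Exclude the countably many $\theta_0$ for which $P'_\ell(\cos\theta_0)=0$ for some $\ell\ge1$.

- If $\theta_0<\pi/2$, there are estimates using neither $E$ nor $K$ whose asymptotic variance is arbitrarily close to $1/I_0$ once the smearing is small enough.
- If $\theta_0>\pi/2$, every regular estimate loses a fixed factor. This holds for every smearing whose density is bounded below, however narrow it is.

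## 2 Polarization from six measured moments

By (2), $\langle h(\vec v)\rangle=(Kh,E)$ and $\langle s\,h(\vec v)\rangle=A(Kh,zE)$ for any bounded function $h$. The components of $\vec u$ are harmonics of degree 1, while $z^2-1/3$ and $z\vec u_\perp$ have degree 2. With $Q=(z^2-1/3,E)$ we get

$$\begin{aligned}
a&=\langle s\rangle=A\mu, & m&=\langle v_z\rangle=k_1\mu,\\
b&=\langle sv_z\rangle=Ak_1(Q+\tfrac13), & r&=\langle v_z^2\rangle-\tfrac13=k_2Q,\\
\vec p&=\langle s\vec v_\perp\rangle=Ak_1\vec\chi, & \vec q&=\langle v_z\vec v_\perp\rangle=k_2\vec\chi .
\end{aligned}\tag{8}$$

In particular, the usual weighted asymmetry $\sum sv_z/\sum v_z^2$ tends to $Ak_1(1+3Q)/(1+3k_2Q)$. Smearing makes it depend on the efficiency again.

Let $\mu,\chi,k_2\ne0$ and $k_1>0$. Relations (8) give

$$U=\frac am=\frac A{k_1},\qquad W=\frac{\vec p\cdot\vec q}{|\vec q|^2}=\frac{Ak_1}{k_2},\qquad V=3(b-rW)=Ak_1.\tag{9}$$

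The smearing enlarges $U$ by the same factor by which it reduces $V$. Hence $A$ has the sign of $U$, and

$$A^2=3\,\frac{\langle s\rangle}{\langle v_z\rangle}\left[\langle sv_z\rangle-\Bigl(\langle v_z^2\rangle-\frac13\Bigr)\frac{\langle s\vec v_\perp\rangle\cdot\langle v_z\vec v_\perp\rangle}{|\langle v_z\vec v_\perp\rangle|^2}\right].\tag{10}$$

Neither $E$ nor $K$ appears in (10).

We now bound the error for $k_1,k_2\ge1/2$, in which case $|U|,|W|\le2$. Replace the six moments by sample means, marked by hats. Each has mean absolute error at most $N^{-1/2}$, because the averaged quantities have modulus at most 1.

Compute $\hat U$ and $\hat W$ from (9) and truncate them to $[-2,2]$, taking zero if a denominator vanishes. Put $\hat V=3(\hat b-\hat r\hat W)$. Let $\hat A=\operatorname{sgn}(\hat U)\sqrt{\hat U\hat V}$ if $\hat U\hat V>0$, and $\hat A=0$ otherwise.

We have $|\hat{\vec q}\,|\,|\hat W-W|\le|\hat{\vec p}-W\hat{\vec q}\,|$ and $|\hat W-W|\le4$. Since $\vec p=W\vec q$, it follows that

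$$|\vec q\,|\,|\hat W-W|\le|\hat{\vec p}-\vec p\,|+6\,|\hat{\vec q}-\vec q\,| .$$

Thus $\langle|\hat W-W|\rangle\le14/(\chi\sqrt N)$. In the same way $\langle|\hat U-U|\rangle\le14/(|\mu|\sqrt N)$. Using $|\hat r|\le2/3$ and $\chi\le1/2$, we obtain

$$\langle|\hat V-V|\rangle\le\frac{9+28/\chi}{\sqrt N}\le\frac{33}{\chi\sqrt N}.$$

The number $\hat A$ always lies between $k_1\hat U$ and $\hat V/k_1$. Therefore $|\hat A-A|\le|\hat U-U|+2|\hat V-V|$, and for every $N$

$$\langle|\hat A-A|\rangle\le\frac1{\sqrt N}\Bigl(\frac{14}{|\mu|}+\frac{66}{\chi}\Bigr).\tag{11}$$

Together with the trivial estimate $\hat A=0$, this proves the upper bound in (5). No smoothness of $E$ has been used. In $\mathcal C_2$ we have $\mu\ge1/10$ and $k_1,k_2>1/2$, so (11) also gives the first upper bound in (7).

## 3 Detectors symmetric about the polarization axis

Formula (10) fails for $\chi=0$, and we turn to the higher harmonics. Take two models $(A,E,K)$ and $(A',E',K')$ with square-integrable efficiencies. We cross-multiply their components, as is done in blind identification of two signal channels [12]. Put

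$$\Gamma_\ell=A\,((zE)_\ell,E'_\ell)-A'\,(E_\ell,(zE')_\ell).$$

By (2), $A((zE)_\ell,G_\ell)=(E_\ell,D_\ell)$, and so

$$k'_\ell\,\Gamma_\ell=A\,((zE)_\ell,\,G'_\ell-G_\ell)-(E_\ell,\,D'_\ell-D_\ell).\tag{12}$$

Suppose that the two models give the same event distribution and that no $k'_\ell$ vanishes. Then all $\Gamma_\ell=0$, and summation over $\ell$ gives

$$(A-A')\int zEE'=0.\tag{13}$$

So two explanations of the same distribution with different polarizations must have efficiencies that are orthogonal with the weight $z$.

Consider now any class of models that obeys (6) with some $\beta>0$, and in which $(zE,E')\ge\omega>0$ for all pairs of efficiencies. The class $\mathcal C_2$ is of this kind, since there $(zE,E')\ge\frac13-\frac1{10}-\frac1{200}$.

Let $h_\ell$ equal 1 for $\ell\le L$, decrease linearly to 0 at $\ell=2L$, and vanish beyond. Define

$$\Xi=\sum_{j,\ell}h_\ell\,(zE_j,E'_\ell),\qquad \Xi'=\sum_{j,\ell}h_j\,(zE_j,E'_\ell).$$

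Only terms with $|j-\ell|=1$ are nonzero. Among these, $h_\ell\ne1$ or $h_\ell\ne h_j$ is possible only if $j,\ell\ge L$, and always $|h_\ell-h_j|\le1/L$. The Cauchy–Schwarz inequality and (6) give

$$|\Xi-(zE,E')|\le2B^2L^{-2\beta},\qquad|\Xi-\Xi'|\le2B^2L^{-2\beta-1}.$$

Also $\sum h_\ell\Gamma_\ell=(A-A')\Xi+A'(\Xi-\Xi')$. Let $\Delta$ be the sum of the norms of $G'-G$ and $D'-D$, both restricted to degrees $\ell\le2L$. When $L$ is so large that $2B^2L^{-2\beta}\le\omega/2$, relation (12) yields

$$\frac\omega2\,|A-A'|\le2B^2L^{-2\beta-1}+Be^{4\sigma^2L^2}\Delta.\tag{14}$$

Estimate the harmonic coefficients of $G$ and $D$ up to degree $2L$ by sample means. The squares of an orthonormal basis of these harmonics sum to $(2L+1)^2$ at every point. Each of the two estimated functions therefore has mean error at most $(2L+1)/\sqrt N$ in norm.

Choose a model $(A',E',K')$ of the class whose distance from these estimates, measured as in $\Delta$, is within $N^{-1/2}$ of the smallest possible. A countable dense set of models suffices for this choice. By the triangle inequality, $\langle\Delta\rangle\le(8L+5)/\sqrt N$.

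Take $L=\lfloor\sqrt{\ln N}/4\sigma\rfloor$, so that $e^{4\sigma^2L^2}\le N^{1/4}$. For $\hat A=A'$, inequality (14) gives

$$\langle|\hat A-A|\rangle\le C\,(\ln N)^{-\beta-1/2},\tag{15}$$

where $C$ depends on $\beta,B,\sigma,\omega$. Small $N$ are covered by increasing $C$. This completes the upper bound in (7).

## 4 Lower limits for the error of any method

We use Le Cam's two-point method [13]. Let an operator $T$ multiply harmonics of degree $\ell$ by numbers $t_\ell$, with $t_0=1$. Consider two models related by

$$A=\tfrac12,\qquad A'=\rho A,\qquad E'=TE,\qquad K=K'T.$$

For them

$$G'=G,\qquad D'-D=\tfrac12\,K'\bigl[\rho\,zTE-T(zE)\bigr].\tag{16}$$

If $E\ge1/3$, then $G\pm D\ge1/6$. The chi-square divergence between the two distributions of one event is then at most $6\|D'-D\|^2$. If this is at most $1/N$, the Kullback divergence of the two samples is at most 1, and their total variation distance is at most $1/\sqrt2$ by Pinsker's inequality. The two mean absolute errors of any estimate then sum to at least $(1-1/\sqrt2)|A-A'|$. Thus, for any class containing both models,

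$$6N\|D'-D\|^2\le1\quad\Longrightarrow\quad R_N\ge|\rho-1|/14.\tag{17}$$

**Small $\mu$.** Let $\mu_0\le1/36$ and $\chi_0\le1/15$, and let $x$ be a component of $\vec u_\perp$. Take

$$E=1+xz+6\mu_0z,\qquad\rho=1-\epsilon,\qquad0<\epsilon\le\tfrac12 .$$

Put $t_\ell=1$ for even $\ell$ and $t_\ell=\rho$ for odd $\ell$, and let $K'$ be the identity. Then $K=T$ reverses the direction with probability $\epsilon/2$. Both models lie in $\mathcal C_1$.

The even part $1+xz$ of $E$ cancels in (16), leaving $D'-D=3\mu_0(\rho^2-1)z^2$. With $\epsilon=\min\{1/2,\,1/(15\mu_0\sqrt N)\}$, relation (17) gives the part of the lower bound (5) that depends on $\mu_0$.

**Small $\chi$.** Define $g_0=g_1=1$ and $(\ell+1)g_{\ell+1}=-\ell g_{\ell-1}$ for $\ell\ge1$. For $L\ge5$ put

$$F=\sum_{\ell=4}^{L+1}(2\ell+1)\,g_\ell P_\ell(z).$$

The Appendix shows that $\|F_\ell\|\le2$ and $|F|\le CL$ with an absolute constant $C$. Take

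$$E=1+\frac z2+\delta\,[P_2(z)+P_3(z)]+\eta F+30\chi_0\,xz,\qquad\eta=\delta L^{-\beta-1/2},\quad\chi_0\le\delta.\tag{18}$$

Since $\beta\ge1/2$, the function $E-1-z/2$ is $O(\delta)$ uniformly. Its part of degree at least $n$ has norm $O(\delta n^{-\beta})$, with a constant depending only on $\beta$. Fix $\delta=\delta(\beta)$ so small that $|E-1-z/2|\le1/20$ and that the conditions on $E$ in (6) hold with $B=3/2$. The moment $\chi$ of $E$ equals $2\chi_0$.

Let $w_\ell=(E,P_\ell(z))$. We use the recurrence $(2\ell+1)zP_\ell=(\ell+1)P_{\ell+1}+\ell P_{\ell-1}$. It shows that the axially symmetric part of the bracket in (16) has no component of degree $\ell$ exactly when

$$(\ell+1)\,w_{\ell+1}(\rho t_{\ell+1}-t_\ell)+\ell\,w_{\ell-1}(\rho t_{\ell-1}-t_\ell)=0.\tag{19}$$

Put $\rho=1+\epsilon$ with $0<\epsilon\le1/2$. Solve (19) at $\ell=0,\dots,4$ successively for $t_1,\dots,t_5$, and set $t_{\ell+1}=t_{\ell-1}$ for $\ell\ge5$. Then (19) holds also for $5\le\ell\le L$, because there $w_{\ell\pm1}=\eta g_{\ell\pm1}$.

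The first step gives $t_1=1/\rho$. The next four give

$$|t_{\ell+1}-1|\le C\Bigl(1+\Bigl|\frac{w_{\ell-1}}{w_{\ell+1}}\Bigr|\Bigr)\bigl(\epsilon+|t_\ell-1|+|t_{\ell-1}-1|\bigr).$$

The numbers $w_0,\dots,w_3$ are fixed and nonzero, while $w_4=3\eta/8$ and $w_5=8\eta/15$. Hence, uniformly in $L$,

$$t_1,t_2,t_3=1+O(\epsilon),\qquad t_4=1+O(\epsilon/\eta),\qquad t_5=1+O(\epsilon/\eta^2).\tag{20}$$

The operator $T-1$ is a combination of the identity, the inversion $\vec u\to-\vec u$, and $\Pi_0,\dots,\Pi_3$, with coefficients $O(\epsilon/\eta^2)$. Its norm on bounded functions is therefore $O(\epsilon/\eta^2)$.

Let $K'$ be a fixed smearing with a continuous, strictly positive density. Suppose that $\epsilon\le c\eta^2$, with $c$ small enough in terms of $\beta$ and $K'$. Then $K=K'T$ also has a positive density and is a legitimate smearing. Moreover $E'=TE$ satisfies all the conditions on the efficiency in $\mathcal C_2$.

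What remains of the bracket in (16) has two parts. One has degrees $L+1$ and $L+2$ and bounded norm. The other is $30\chi_0(\rho t_2-T)(xz^2)$. This is $O(\chi_0\epsilon)$ by (20), because $xz^2$ contains only degrees 1 and 3. Thus

$$\|D'-D\|\le C\bigl(|k'_{L+1}|+|k'_{L+2}|+\chi_0\epsilon\bigr).\tag{21}$$

We apply this twice, each time with $\epsilon=c\min\{\eta^2,\,1/(\chi_0\sqrt N)\}$ and $c$ sufficiently small.

For $\mathcal C_1$, take $\beta=1$ and $L=20$. Let $K'$ have the density $0.1+0.9\cdot21\,[(1+\cos\gamma)/2]^{20}$. Then $k'_1,k'_2>2/3$, so both models lie in $\mathcal C_1$. Since $k'_\ell=0$ for $\ell>20$, relations (17) and (21) bound $R_N$ below by a constant times $\min\{1,1/(\chi_0\sqrt N)\}$. This completes the proof of (5).

For $\mathcal C_2$, let $K'$ be the Gaussian (heat kernel) smearing, $k'_\ell=e^{-\sigma^2\ell(\ell+1)/4}$. For small $c$ all $t_\ell\ge e^{-\sigma^2/2}$, so both $K$ and $K'$ obey (6). Take $L=\lceil C_1\sqrt{\ln N}\rceil$ with $C_1$ large. Then (21) implies the hypothesis of (17), and $\eta^2\asymp(\ln N)^{-\beta-1/2}$. This completes the proof of (7).

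The pairs above differ in their large-angle tails, but ambiguities also occur between bell-shaped resolutions. Take $E\propto e^{\kappa x}$ and a smearing density proportional to $e^{\kappa'\cos\gamma}$. Then $zE=\kappa^{-1}(z\partial_x-x\partial_z)E$, and this generator of rotations commutes with $K$. Hence $D=(A/\kappa)(z\partial_x-x\partial_z)G$, while $G$ is symmetric in $\kappa$ and $\kappa'$. Exchanging the two widths turns $A$ into $A\kappa'/\kappa$ and leaves the event distribution unchanged. This is the analogue of the Gaussian exception in [9].

## 5 Variance for a conical acceptance

Formula (10) uses only the lowest harmonics. We now use all harmonics up to a fixed degree $L\ge1$ and compare the resulting variance with (1). Assume

$$0<|A|<1,\qquad\chi\ne0,\qquad k_1,\dots,k_{L+1}>0,\qquad\Pi_\ell(zE_{\ell+1})\ne0\ \ (0\le\ell\le L).\tag{22}$$

The last condition at $\ell=0$ says that $\mu\neq0$.

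For a polynomial $H$ of degree at most $L$ on the sphere, define

$$\psi_H=s\,(K^{-1}H)(\vec v)-A\,\bigl(K^{-1}(zH)\bigr)(\vec v).\tag{23}$$

This involves only the parameters $\Theta=(A,k_1,\dots,k_{L+1})$. By (2), its mean at the true $\Theta$ is zero for every efficiency. The mean derivatives at the true $\Theta$ are

$$\Bigl\langle\frac{\partial\psi_H}{\partial A}\Bigr\rangle=-(H,zE),\qquad\Bigl\langle\frac{\partial\psi_H}{\partial k_j}\Bigr\rangle=-\frac A{k_j}\,(H,\Phi^{(j)}),\qquad\Phi^{(j)}=\Pi_j(zE)-zE_j .$$

These $L+2$ functionals of $H$ are linearly independent. To see this, take numbers $c$ and $\tau_j$, with $\tau_0=0$, and put $d_j=\tau_j-\tau_{j-1}$. Then

$$\Pi_\ell\Bigl[c\,zE+\sum_j\tau_j\Phi^{(j)}\Bigr]=(c+d_\ell)\,\Pi_\ell(zE_{\ell-1})+(c-d_{\ell+1})\,\Pi_\ell(zE_{\ell+1}),\tag{24}$$

where the first term on the right is absent for $\ell=0$. Suppose that (24) vanishes for all $\ell\le L$. The case $\ell=0$ gives $d_1=c$. The transverse part of the case $\ell=1$ gives $d_2=c$, since $\chi\ne0$, and the remaining part gives $2c=0$. Then all $d_\ell$ vanish in turn by (22).

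Formulas (9) and (10) express $A,k_1,k_2$ as smooth functions of measured moments. By (2),

$$D_\ell=Ak_\ell\,\bigl[\Pi_\ell(zG_{\ell-1})/k_{\ell-1}+\Pi_\ell(zG_{\ell+1})/k_{\ell+1}\bigr].$$

The scalar product of this relation with $\Pi_\ell(zG_{\ell+1})$ gives $k_{\ell+1}$ smoothly as well, for $\ell=2,\dots,L$. Inserting sample means, we obtain a preliminary estimate $\Theta_0$ with error of order $N^{-1/2}$ in probability.

We improve it by one step of the generalized method of moments [14]. Let $\psi$ be the vector of the functions (23) for a basis of polynomials $H$, and let $\bar\psi$ be its sample mean. Let $J$ and $\Omega$ be the sample means of $\partial\psi/\partial\Theta$ and $\psi\psi^T$ at $\Theta_0$. Put

$$\hat\Theta=\Theta_0-(J^T\Omega^{-1}J)^{-1}J^T\Omega^{-1}\bar\psi(\Theta_0).$$

The limit of $J$ has full rank, as just shown. The limit of $\Omega$ is nonsingular. Indeed, if $\psi_H=0$ for both signs $s$ on a set of positive area, then $H=0$.

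A Taylor expansion gives $\hat\Theta-\Theta=-(J^T\Omega^{-1}J)^{-1}J^T\Omega^{-1}\bar\psi(\Theta)$ up to terms of order $1/N$ in probability. Hence $\sqrt N(\hat A-A)$ is asymptotically normal with mean zero. Its variance is the first diagonal element of the limit of $(J^T\Omega^{-1}J)^{-1}$. By the Gauss–Markov theorem this equals

$$\Sigma_L=\min\bigl\{\langle\psi_H^2\rangle:\ \deg H\le L,\ \ (H,zE)=1,\ \ (H,\Phi^{(j)})=0\text{ for all }j\ge1\bigr\}.\tag{25}$$

The constraints with $j>L+1$ hold automatically.

The estimate is a smooth function of finitely many means of bounded quantities, and it returns the true $A$ at their expected values for all nearby models. It is therefore *regular*: its limit law does not change if the model is displaced by $O(N^{-1/2})$ along a smooth one-parameter family. It uses no knowledge of the shape of $E$.

Now let $E$ be uniform on the cone $\vec n\cdot\vec u\ge y_0=\cos\theta_0$. Write $\vec n\cdot\vec e=\cos\vartheta$ and suppose that $\sin\vartheta\cos\vartheta\ne0$. From here on we put

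$$w_\ell=(E,P_\ell(\vec n\cdot\vec u)),\qquad\text{so that}\qquad w_\ell=\frac{(1+y_0)P'_\ell(y_0)}{\ell(\ell+1)}\quad(\ell\ge1).$$

All $w_\ell$ are nonzero for the angles $\theta_0$ that we allow. We have $\chi=|w_2\sin\vartheta\cos\vartheta|$, and $(zE_{\ell+1},P_\ell(\vec n\cdot\vec u))$ is a nonzero multiple of $w_{\ell+1}\cos\vartheta$. So the conditions on $E$ in (22) hold for all $L$. Denote the ideal weight by $H_*=z/(1-A^2z^2)$.

**A cone smaller than a hemisphere.** The constraints in (25) do not involve $K$. As the mean deflection $\langle\gamma\rangle$ tends to zero, each $k_\ell\to1$ and

$$\langle\psi_H^2\rangle\to\int H^2(1-A^2z^2)E .$$

Under the single condition $(H,zE)=1$, the last integral has the minimum $1/I_0$, attained at $H=H_*/I_0$. We prove in the Appendix that for $\theta_0<\pi/2$ the polynomials orthogonal to all $\Phi^{(j)}$ are dense in the square-integrable functions on the cone. They approximate $H_*$, and therefore

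$$\lim_{L\to\infty}\ \lim_{\langle\gamma\rangle\to0}\ \Sigma_L=\frac1{I_0}\qquad(\theta_0<\pi/2).\tag{26}$$

This is the Cramér–Rao bound of a measurement with known efficiency and no smearing.

**A cone larger than a hemisphere.** The blind region is now a cap of angular diameter $\gamma_0=2(\pi-\theta_0)<\pi$. Let $\tau(\xi)$ be a bounded function on $[-1,1]$ that vanishes for $\xi\ge\cos\gamma_0$ and is orthogonal to $1$ and $\xi$. The operator $\mathcal T$ with kernel $\tau(\vec u\cdot\vec v)$ has the multipliers $\tau_\ell=\frac12\int_{-1}^1\tau P_\ell\,d\xi$.

This operator annihilates $1$ and $z$, and it does not connect two points of the blind region. Since $E$ is a multiple of one minus the indicator of that region, both $\mathcal TE$ and $\mathcal T(zE)$ vanish there. So does the bounded function

$$f=\mathcal T(zE)-z\,\mathcal TE=\sum_\ell\tau_\ell\Phi^{(\ell)}.$$

We claim that $\tau$ can be chosen with $(f,H_*)\ne0$. We have

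$$(f,H_*)=\frac12\int_{-1}^1\tau\Psi\,d\xi,\qquad\Psi(\xi)=\sum_\ell(H_*,\Phi^{(\ell)})P_\ell(\xi).$$

The coefficients of $\Psi$ decrease exponentially because $H_*$ is analytic. So $\Psi$ is analytic on $[-1,1]$. If the claim were false, $\Psi$ would be linear on $[-1,\cos\gamma_0]$, and hence everywhere.

But $H_*$ is odd, so for even $\ell$ the addition theorem gives $(H_*,\Phi^{(\ell)})=-c_\ell w_\ell P_\ell(\cos\vartheta)$. Here $c_\ell$ is the Legendre coefficient of $zH_*=\sum_{j\ge0} A^{2j}z^{2j+2}$, and it is positive. As $P_2$ and $P_4$ have no common zero, $\Psi$ is not linear. The claim follows.

Let $K$ be any smearing whose density is bounded below by a positive number, for example a Gaussian of any width. For a fixed number $\lambda$ and small $\epsilon$, the triples

$$A+\epsilon,\qquad(1+\epsilon\lambda\mathcal T/A)E,\qquad K(1-\epsilon\lambda\mathcal T/A)$$

are legitimate models. Their densities (2) are smooth in $\epsilon$ and bounded below. At $\epsilon=0$ we have $\partial_\epsilon G=0$ and $\partial_\epsilon D=K(zE-\lambda f)$. By the Cauchy–Schwarz inequality, the Fisher information of this family obeys

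$$\frac12\sum_{s=\pm1}\int\frac{[K(zE-\lambda f)]^2}{K[E(1+sAz)]}\le\int_{E>0}\frac{(zE-\lambda f)^2}{E\,(1-A^2z^2)}=I_0-2\lambda(f,H_*)+O(\lambda^2).$$

For a suitable $\lambda$ the right side is a number $I_1<I_0$ that does not depend on $K$. Hájek's convolution theorem [15] states that, in a smooth family with information $I$, the limit law of a regular estimate has variance at least $1/I$. Thus the asymptotic variance $\Sigma$ of every regular estimate satisfies

$$\Sigma\ge\frac1{I_1}>\frac1{I_0}\qquad(\theta_0>\pi/2).\tag{27}$$

Relations (26) and (27) are the third result stated in the Introduction.

## 6 Conclusions

Within the model (2), spin reversal can remove the need to know the smearing as well as the efficiency. Formula (10) gives the polarization when $\mu,\chi,k_2\ne0$ and $k_1>0$. By (5), its error bound (11) has the best possible dependence on $N$, $\mu$ and $\chi$ in the class $\mathcal C_1$.

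For the forward-peaked class $\mathcal C_2$, relation (13) determines the polarization even when $\chi=0$. The worst-case error then falls only logarithmically, and (7) shows how a small azimuthal asymmetry of the detector restores the rate $N^{-1/2}$.

For a generic oblique cone and $0<|A|<1$, the variance obtained in [1] survives small unknown smearing if the cone is smaller than a hemisphere, by (26). It does not survive if the cone is larger, by (27).

These results have definite limits.

- They require the efficiency to act on the true direction, and the deflection law to be isotropic and the same everywhere.
- The constants in (7) depend on $\sigma$, and the lower one is very small for narrow smearing.
- We have not shown that (15) is sharp for $\beta<1/2$.
- In (26) and (27) the limit $N\to\infty$ is taken first. They describe the regime in which the statistical error is small compared with the effect of smearing.

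## 7 Appendix

**Bounds for $F$.** Since $\ell(\ell+2)\le(\ell+1)^2$, the recurrence for $g_\ell$ gives $(\ell+2)g_{\ell+1}^2\le\ell g_{\ell-1}^2$. Hence $(\ell+1)g_\ell^2\le2$ and $\|F_\ell\|^2\le(2\ell+1)g_\ell^2\le4$.

For $|z|\le1/2$, Bernstein's inequality $|P_\ell(z)|\le(2/\pi\ell)^{1/2}(1-z^2)^{-1/4}$ [16] bounds each term of $F$ by a constant. For $|z|\ge1/2$ we use the identity

$$z\sum_{\ell=0}^{L+1}(2\ell+1)g_\ell P_\ell=1+(L+1)g_LP_{L+1}+(L+2)g_{L+1}P_{L+2},$$

which follows from the recurrences for $P_\ell$ and $g_\ell$. Its right side is $O(\sqrt L)$, and the terms with $\ell<4$ on the left are bounded. Thus $|F|\le CL$ everywhere.

**Density of the admissible weights.** Let $E$ be the conical efficiency of Section 5, with $\theta_0<\pi/2$. Suppose that a square-integrable function $f$ vanishes outside the cone and is orthogonal to every polynomial $H$ with $(H,\Phi^{(j)})=0$ for all $j\ge1$. We must show that $f=0$.

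On polynomials of degree at most $L$, the functional $(H,f)$ is a linear combination of the functionals $(H,\Phi^{(j)})$ with $1\le j\le L+1$. By (24) with $c=0$,

$$f_\ell=d_\ell\,\Pi_\ell(zE_{\ell-1})-d_{\ell+1}\,\Pi_\ell(zE_{\ell+1})\tag{28}$$

for $\ell\le L$. These equations determine $d_1,d_2,\dots$ successively, independently of $L$. So (28) holds for all $\ell$.

Put $y=\vec n\cdot\vec u$, and choose the azimuth $\varphi$ about $\vec n$ so that $z=y\cos\vartheta+\sqrt{1-y^2}\,\sin\vartheta\cos\varphi$. We use Legendre functions of complex degree $\nu$, which satisfy $P_{-\nu}=P_{\nu-1}$ [16]. Define

$$X(\nu)=\frac{(f,P_\nu(y))}{\cos\vartheta},\qquad Y(\nu)=\frac{\bigl(f,\,2\sqrt{1-y^2}\,P'_\nu(y)\cos\varphi\bigr)}{\sin\vartheta},$$

$$Z(\nu)=Y(\nu)+\nu X(\nu),\qquad w(\nu)=(E,P_\nu(y)).$$

At integers $\ell\ge0$ the test functions in $X$ and $Y$ are harmonics of degree $\ell$. We apply (28), the three-term recurrence, and the relation $(2\ell+1)(1-y^2)P'_\ell=\ell(\ell+1)(P_{\ell-1}-P_{\ell+1})$. This gives

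$$\begin{aligned}(2\ell+1)X(\ell)&=\ell\,d_\ell w_{\ell-1}-(\ell+1)\,d_{\ell+1}w_{\ell+1},\\(2\ell+1)Y(\ell)&=\ell(\ell+1)\,(d_\ell w_{\ell-1}+d_{\ell+1}w_{\ell+1}).\end{aligned}$$

Since $Z(-\ell)=Y(\ell-1)-\ell X(\ell-1)$ and $w(-\ell)=w_{\ell-1}$, we obtain $Z(0)=0$ and

$$Z(\ell)=\ell\,d_\ell\,w(-\ell),\qquad Z(-\ell)=\ell\,d_\ell\,w(\ell)\qquad(\ell\ge1).\tag{29}$$

Next we bound the growth in $\nu$. The Mehler–Dirichlet formula [16] reads

$$P_\nu(\cos\theta)=\frac{\sqrt2}\pi\int_0^\theta\frac{\cos(\nu+\frac12)\phi}{\sqrt{\cos\phi-\cos\theta}}\,d\phi.\tag{30}$$

Legendre's equation gives $(1-y^2)P'_\nu(y)=\nu(\nu+1)\int_y^1P_\nu$. Because $f$ and $E$ vanish outside the cone, these two formulas show that $Z$ and $w$ are entire and bounded by $C(1+|\nu|)^2e^{\theta_0|\operatorname{Im}\nu|}$.

By (29), the function $Z(\nu)w(\nu)-Z(-\nu)w(-\nu)$ vanishes at all integers. Its exponential type is at most $2\theta_0<\pi$. Carlson's theorem [17] states that an entire function of exponential type less than $\pi$ which vanishes at the nonnegative integers is zero. Hence

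$$Z(\nu)\,w(\nu)=Z(-\nu)\,w(-\nu)\quad\text{for all }\nu.\tag{31}$$

This is the only step that uses $\theta_0<\pi/2$.

The functions $w(\nu)$ and $w(-\nu)$ have no common zero. Indeed, the relation $(1-y^2)P'_\nu=\nu(P_{\nu-1}-yP_\nu)$ gives

$$(1+\nu)\,w(\nu)=\frac{P_{\nu-1}(y_0)-y_0P_\nu(y_0)}{1-y_0},\qquad(1-\nu)\,w(-\nu)=\frac{P_\nu(y_0)-y_0P_{\nu-1}(y_0)}{1-y_0}.$$

At a common zero we would have $P_\nu(y_0)=P_{\nu-1}(y_0)=0$, and then $P'_\nu(y_0)=0$. This is impossible for a nonzero solution of Legendre's equation. By (31), the function $M(\nu)=Z(-\nu)/w(\nu)$ is therefore entire and even, and $M(0)=0$.

To bound $M$, put $\zeta=\nu+\frac12$ and integrate (30) over the cone. This shows that $w$ is a constant multiple of

$$\int_0^{\theta_0}\cos\zeta\phi\,\sqrt{\cos\phi-\cos\theta_0}\;d\phi ,$$

which is even in $\zeta$. The square root equals a positive constant times $\sqrt{\theta_0^2-\phi^2}$, plus $(\theta_0^2-\phi^2)^{3/2}$ times a smooth even function. The first part contributes a multiple of $J_1(\zeta\theta_0)/\zeta$, where $J_1$ is the Bessel function. The second contributes $O(|\zeta|^{-2}e^{\theta_0|\operatorname{Im}\zeta|})$ after two integrations by parts. The asymptotic formula for $J_1$ [16] gives, for $\operatorname{Re}\zeta\ge0$ and $|\zeta|\to\infty$,

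$$w(\nu)=c_0\,\zeta^{-3/2}\Bigl[\cos\Bigl(\zeta\theta_0-\frac{3\pi}4\Bigr)+O\bigl(|\zeta|^{-1/2}e^{\theta_0|\operatorname{Im}\zeta|}\bigr)\Bigr],\qquad c_0\ne0.\tag{32}$$

Consider the squares in the $\zeta$ plane centred at zero with half-side $(j+\frac34)\pi/\theta_0$, where $j$ is a large integer. On their boundaries, (32) and evenness bound $|w|$ below by a positive constant times $|\zeta|^{-3/2}e^{\theta_0|\operatorname{Im}\zeta|}$. Hence $|M|\le C|\zeta|^{7/2}$ there, and Cauchy's estimates show that $M$ is a polynomial of degree at most 3. Being even and zero at the origin, it has the form $M=c_1\nu^2$.

It remains to show that $c_1=0$. At $\nu=\ell$, the test function defining $Z$ is a harmonic of degree $\ell$ with norm $O(\sqrt\ell)$. Since $\|f_\ell\|\to0$, we have $Z(\ell)=o(\sqrt\ell)$. On the other hand $Z(\ell)=c_1\ell^2w(\ell-1)$, and by (32) the sequence $\ell^{3/2}w(\ell-1)$ does not tend to zero. Hence $c_1=0$.

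So $Z=0$, all $d_\ell=0$ by (29), and $f=0$ by (28). This proves the density statement used in (26).
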